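# Decentralized Stochastic Bandits with Pathwise Constraints: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study cooperating cognitive radios that share channels, sense collisions, and must each keep a privately observed average penalty below a limit at all times. Rewards and penalties are bounded and their distributions are unknown. We show that almost every instance is of one of two kinds. If each agent with a binding constraint can move between two optimal joint profiles on its own, regret $O(\log T)$ is achievable. Otherwise, provided the penalties have positive variance, the optimal order of the largest regret up to time $T$ is exactly $T^{1/3}$, although public penalties would allow $O(\log T)$. The lower bound holds even for agents that know the distributions and see one another's actions. A single steering algorithm attains both rates, needs no horizon, and never violates a constraint. On instances of the second kind we also show that $\Theta(T^{1-2\beta})$ collisions are necessary and sufficient for regret $O(T^\beta)$ at all times, for each $\beta\in[1/3,1/2)$.**

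## I. INTRODUCTION

Avner and Mannor [3] modeled a cognitive radio as a bandit whose running average penalty must respect a limit, and proposed steering as a way to meet this limit with logarithmic regret. They left the case of several agents for future work. We show that for cooperating agents logarithmic regret can be impossible, and we determine on almost every instance whether this happens and what rate takes its place.

### A. Bandits with Pathwise Constraints

Steering [19] corrects the running average of a penalty by switching between cheap and expensive actions. Sample path constraints were studied for online learning in [20] and for stochastic bandits in [3]. For the related model of bandits with knapsacks [5], logarithmic regret holds under non-degeneracy conditions [11], [15]. Kumar and Kleinberg [13] obtained it for several resources that must stay nonnegative in every round. Elumar, Tekin and Yağan [10] obtained it for one such constraint without knowledge of the horizon. In all of these works a single controller sees every budget.

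### B. Multi-player Bandits

In a network, each radio makes its own decisions, and radios that use the same channel collide [1], [4], [17]. A main finding of this literature, surveyed in [9], is that decentralization costs very little. Collisions can carry bits [8]. This yields the centralized asymptotic regret for identical players [24] and logarithmic regret for heterogeneous ones [23]. Even against an adversary, decentralization costs no power of the horizon [12].

A polynomial price is known when communication and collisions are ruled out [16], but it disappears if the means are known. Decentralized channel access with private batteries has been treated as an optimization problem with known statistics [7]. We know of no earlier characterization of regret for multi-player bandits with private pathwise constraints.

### C. Steering Through Collisions

Without constraints, agents can stop communicating once they have agreed on an assignment. With pathwise constraints, each agent's budget keeps fluctuating, and only that agent sees the fluctuations. If a correction requires another agent to move, it must be requested, and each request loses reward.

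A budget that may wander in a band of width $B$ needs a correction about once every $B^2$ rounds. Unspent budget and requests then cost about $B+T/B^2$, which suggests the rate $T^{1/3}$. This balance is familiar from the cash management model of Miller and Orr [21]. Signaling at threshold crossings comes from event-triggered control [2], and the communication needed to track a random walk is studied in [18]. Our task is to identify when the cost is unavoidable for every protocol, and to attain it while learning.

### D. Results

We work with *regular* instances, which form an open set of full measure. A combinatorial condition divides them into *separable* and *coupled* instances, and both classes contain open sets. For bounded rewards and penalties we prove the following.

- One algorithm satisfies all constraints in every round. Its regret is $O(\log T)$ on separable instances and $O(T^{1/3})$ on coupled ones. With public penalties, $O(\log T)$ is achievable on both (Theorem 3).
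- On every coupled instance whose penalties have positive variance, every decentralized policy has regret or expected violation $\Omega(T^{1/3})$ at some time $t\le T$ (Theorem 6). This bound also covers Gaussian distributions, as used in [3].
- On those instances, the two theorems give matching bounds on the number of collisions needed to keep the regret of order $T^\beta$, for $1/3\le\beta<1/2$.

Section II sets up the model and defines the two classes. Section III presents and analyzes the algorithm, Section IV proves the lower bounds, and Section V lists what remains open.

## II. FORMULATION AND OPTIMAL SOLUTION

There are $M$ agents and finitely many channels. Agent $i$ has a finite set $A_i$ of transmission profiles. Each profile uses one channel, and each agent has at least one profile on every channel. An agent may also stay idle, which we denote by $0$.

For each $i$, $k\in A_i$ and round $t$, nature draws a reward and a penalty $(r_{ik}(t),c_{ik}(t))\in[0,1]^2$. These pairs are independent across $(i,k,t)$ and identically distributed in $t$, with means $\mu^r_{ik}>0$ and $\mu^c_{ik}$. Idling gives zero reward and zero penalty.

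In round $t$ the agents play a joint profile $a_t=(a_{1t},\dots,a_{Mt})$. A transmitting agent always pays its penalty. It earns its reward unless another agent uses the same channel, in which case it earns zero. It observes its own earned reward, its own penalty, and whether it collided. An idle agent observes nothing.

In a *decentralized* policy, each agent acts on its own observations and on private or shared random seeds. The clock, the agents' indices, the profile sets and the penalty limits $C_i\in(0,1]$ are common knowledge.

*Definition 1:* The *balance* of agent $i$ is
$$X_i(t)=C_it-\sum_{\tau\le t}c_{i,a_{i\tau}}(\tau).$$
A policy is *feasible* if almost surely $X_i(t)\ge0$ for all $i$ and $t$.

Let $\mathcal A$ be the set of collision-free joint profiles. We identify them with their incidence vectors in $\mathbb R^d$, where $d=\sum_i|A_i|$, and put $P=\operatorname{conv}\mathcal A$. Write $\mu^r(x)=\sum_{i,k}\mu^r_{ik}x_{ik}$ and $\mu^c_i(x)=\sum_k\mu^c_{ik}x_{ik}$. As in [3], the benchmark is the best stationary mixture,
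$$r^*=\max\{\mu^r(x):x\in P,\ \mu^c_i(x)\le C_i\text{ for all }i\}.\tag{1}$$

*Definition 2:* The *regret* $R_t$ is $tr^*$ minus the expected total reward of all agents up to round $t$. We write $Q_t$ for the expected number of rounds up to $t$ that contain a collision.

For $\lambda\in\mathbb R_+^M$, let $L_\lambda(x)=\mu^r(x)+\sum_i\lambda_i(C_i-\mu^c_i(x))$. The next definition makes sense for any real vector $\mu=(\mu^r,\mu^c)$.

*Definition 3:* An instance $(\mu,C)$ is *regular* if there are $\lambda\in\mathbb R^M_+$ and $x^*\in P$ such that, with
$$J=\{i:\lambda_i>0\},\qquad \mathcal A^*=\arg\max_{a\in\mathcal A}L_\lambda(a),\qquad F=\operatorname{conv}\mathcal A^*,$$
the following hold.

(a) The point $x^*$ lies in the relative interior of $F$. Moreover, $\mu_i^c(x^*)=C_i$ for $i\in J$ and $\mu_i^c(x^*)<C_i$ for $i\notin J$.

(b) The map $\Gamma:v\mapsto(\mu_i^c(v))_{i\in J}$ is a bijection from $\operatorname{span}(F-F)$ onto $\mathbb R^J$.

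Some condition of this kind is needed even for one agent, since a degenerate instance can force regret of order $\sqrt T$ [13].

*Proposition 1:* For a regular instance, $x^*$ and $\lambda$ are unique and $r^*=\max_PL_\lambda$. All sufficiently close instances are regular, with the same $\mathcal A^*$ and $J$. Lebesgue-almost every instance is regular.

*Proof:* Every $x$ feasible in (1) satisfies
$$\mu^r(x)\le L_\lambda(x)\le L_\lambda(x^*)=\mu^r(x^*).$$
Equality forces $x\in F$ and $\Gamma(x-x^*)=0$, so $x^*$ is the unique optimum. By (a), it determines $F$ and $J$. Since $\Gamma$ is bijective, the requirement that $L_\lambda$ be constant on $F$ determines $\lambda$.

Now perturb the instance, keeping $F$ and $J$ fixed. The map $\Gamma$ stays bijective. There is therefore a unique point in the affine hull of $F$ at which the constraints in $J$ are tight. There is also a unique $\lambda$ supported on $J$ for which $L_\lambda$ is constant on $F$. Both vary continuously. All remaining requirements are strict inequalities, so they persist.

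For the last claim, fix $\mu^c$. There are finitely many pairs consisting of a face $F$ of $P$ and a set $J$ of agents. If $\Gamma$ is not onto for such a pair, then $\{(\mu^c_i(x))_{i\in J}:x\in F\}$ is a null set. Discard every $C$ whose $J$-coordinates lie in one of these sets.

For each remaining $C$, almost every $\mu^r$ lies in the interior of the normal cone at some vertex $x^*$ of the feasible polytope of (1). Let $F$ be the face of $P$ with $x^*$ in its relative interior, and let $J$ be the set of tight constraints. Then $\Gamma$ is onto by the choice of $C$, and one-to-one because $x^*$ is a vertex.

That normal cone is the sum of the normal cone of $P$ at $x^*$ and the rays spanned by $\mu^c_i$, $i\in J$. Relative interiors add under sums of convex sets [22, Cor. 6.6.2]. Hence, for some positive $(\lambda_i)_{i\in J}$, the functional $\mu^r-\sum_{i\in J}\lambda_i\mu_i^c$ lies in the relative interior of the normal cone of $P$ at $x^*$. Such a functional is maximized over $P$ exactly on $F$, so the instance is regular. Fubini's theorem completes the proof. ■

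Thus $\mathcal A^*$ consists of the joint profiles used by optimal mixtures, and $J$ consists of the agents whose constraints bind.

*Definition 4:* Agent $i$ has a *unilateral move* if two members of $\mathcal A^*$ differ in the profile of agent $i$ and nowhere else. A regular instance is *separable* if every $i\in J$ has a unilateral move, and *coupled* otherwise.

*Example:* Two agents share one channel and have one profile each. Their mean rewards are $0.9$ and $0.5$, both mean penalties are $0.5$, and $C_1=0.25$.

- If $C_2=0.1$, then $x^*=(0.5,0.2)$ and $\lambda=(1.8,1)$. The set $\mathcal A^*$ contains the all-idle profile and both single transmissions, so the instance is separable.
- If $C_2=0.4$, then $x^*=(0.5,0.5)$ and $\lambda=(0.8,0)$. Now $\mathcal A^*$ contains only the two single transmissions, so the instance is coupled.

By Proposition 1, both conclusions survive small perturbations.

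For any joint profile $a$, with or without collisions, let $\bar r(a)$ be its mean total reward, and define
$$\Delta(a)=r^*-\bar r(a)-\sum_i\lambda_i(C_i-\mu^c_{i,a_i}).$$
The following identity is the usual dual decomposition of regret; compare [15].

*Lemma 2:* On a regular instance, $\Delta=0$ on $\mathcal A^*$ and $\Delta>0$ elsewhere. Every policy satisfies
$$R_t=\mathbb E\Big[\sum_{\tau\le t}\Delta(a_\tau)+\sum_{i\in J}\lambda_iX_i(t)\Big].\tag{2}$$

*Proof:* On $\mathcal A$ we have $\Delta=r^*-L_\lambda$, so the first claim follows there from Proposition 1. If $a$ contains a collision, make all colliding agents but one idle. The result $a'$ is collision-free, has larger mean reward, and has no larger mean penalties. Hence $\Delta(a)>\Delta(a')\ge0$. Identity (2) follows by summing the definition of $\Delta$, because $a_\tau$ is independent of the draws of round $\tau$. ■

## III. PROPOSED ALGORITHM

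The algorithm first learns a set of short schedules that can push each binding balance up or down. It then steers by choosing among them. Its only parameter is $\beta\in[1/3,1/2)$, and $\beta=1/3$ gives the best regret bound. We begin with two building blocks.

**Paid rounds and messages.** Let $G=\lceil1/\min_iC_i\rceil$. A *paid round* consists of $G-1$ rounds in which everyone idles, followed by one round in which designated agents transmit. It never takes a balance below its initial value. Following [8], agent $i$ sends a bit to agent $j$ in one paid round: $j$ transmits on the first channel, and $i$ does so exactly when the bit is $1$. All messages below have predetermined lengths and are sent in a fixed order.

**Plans.** A *plan* specifies candidates for $\mathcal A^*$ and $J$, a length $N$, and a *frame* $\varphi(s)$ for every *mode* $s\in\{-1,+1\}^J$. A frame is a list of $N$ members of $\mathcal A^*$. We put $s_i=+1$ for $i\notin J$. The mean change of balance $i$ over a frame is
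$$D_i(s)=\sum_{a\text{ in }\varphi(s)}(C_i-\mu_i^c(a)).$$
The plan is *valid for* $\mu$ if $(\mu,C)$ is regular with the specified $\mathcal A^*$ and $J$, and the following hold.

- **(V1)** $s_iD_i(s)>1$ for all $i$ and $s$.
- **(V2)** If the instance is separable, the profiles of agent $i$ in $\varphi(s)$ depend only on $s_i$.
- **(V3)** If the instance is coupled, all frames begin with the same *header*. For each ordered pair $(i,j)$ of distinct agents, the header has a segment that lists $\mathcal A^*$ once.

An agent is *active* if it transmits in some member of $\mathcal A^*$. Every $i\in J$ is active, because $\mu_i^c(x^*)=C_i>0$.

---

**Algorithm 1** Decentralized steering

Run sessions $\ell=1,2,\dots$ of lengths $H=2^{2^\ell}$. Each session starts afresh, counts balances from zero, and is cut off after $H$ rounds.

1. **Learn.** For $q=1,2,\dots$:
   - Sample each profile of each agent alone, in $4^q\lceil\ln H\rceil$ paid rounds.
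   - Round the empirical means to the nearest multiples of $2^{-q}$ and send them to everyone.
   - Consider the box of $\ell_\infty$-radius $2^{1-q}$ around the rounded means. If some plan with $N\le q$ is valid for every point of the box, adopt the first such plan in a fixed order and go to step 2.
2. **Build a reserve.** Put $y=N^2\ln H$. Everyone idles for $G\lceil y+2N+1\rceil$ rounds.
3. **Steer.** If the plan is coupled, the active agents run Algorithm 2 and the others idle. If it is separable, play frames repeatedly. Before each frame, agent $i\in J$ computes the total change $\xi_i$ of its balance over the earlier frames. It uses $s_i=+1$ if $\xi_i\le0$, and $s_i=-1$ otherwise.

**Guard.** An agent that is about to transmit with a session balance below $1-C_i$ idles for the rest of the session instead.

---

**Algorithm 2** Steering with alarms

Each $i\in J$ keeps a private total $\xi_i$, and all active agents keep a public proxy $z_i$ for it. Both start at $0$. For $n=1,2,\dots$, put $h=\lfloor\log_2n\rfloor$ and $B=B_n=N\lceil2^{\beta h}\rceil$, and proceed as follows.

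1. If $n=2^h$, each $i\in J$ sends the active agents an estimate $\hat\mu_{ik}$ for every profile $k\in A_i$ that it uses in $\mathcal A^*$. The estimate is the average, over the $n-1$ clean frames so far, of its penalty in the first header slot where it uses $k$. It is rounded to the nearest multiple of $2^{-h}$, and is $0$ if $n=1$.
2. For $i\in J$, put $s_i=+1$ if $z_i\le B$ and $s_i=-1$ otherwise. Agent $i\in J$ is *alarmed* if $|\xi_i-z_i|\ge B$. Everyone plays $\varphi(s)$, with one exception: in segment $(i,j)$, an alarmed agent $i$ transmits on $j$'s channel whenever $j$ is scheduled to transmit.
3. An agent that was alarmed or sensed a collision declares the frame *void*. After a void frame, everyone idles for $GN$ rounds. Each $i\in J$ then sends the sign of $\xi_i-z_i$ if it was alarmed, and $0$ otherwise. Add $B$ times this value to $z_i$ and return to step 2.
4. Otherwise the frame is *clean*. Add to $\xi_i$ the actual change of balance $i$ over the frame. Add to $z_i$ the change predicted by the estimates $\hat\mu_{ik}$.

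---

The test in step 1 of Algorithm 1 is a finite semialgebraic test; we do not claim that it is computationally efficient. Squaring the session length is a standard way to preserve logarithmic regret [6]. Steering toward a logarithmic reserve also appears in [13]. From here on, constants may depend on the instance and on $\beta$, but not on $t$, $T$ or $H$.

*Theorem 3:* For rewards and penalties in $[0,1]$, Algorithm 1 is decentralized and is feasible on every instance. For all $T\ge2$:

1. On a separable instance, $R_T=O(\log T)$.
2. On a coupled instance, $R_T=O(T^\beta)$ and $Q_T=O(T^{1-2\beta})$.
3. If all penalties are publicly observed, a feasible variant has $R_T=O(\log T)$ on every regular instance.

The proof shows that the balances stay in a band and that alarms are rare. It relies on two lemmas.

*Lemma 4:* For every regular instance, some plan is valid throughout a neighborhood of $\mu$.

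*Proof:* By Proposition 1 and the strictness of (V1), it suffices to find a plan valid for $\mu$. Since $x^*$ is in the relative interior of $F$, it is the mean of a distribution $p$ on $\mathcal A^*$ with full support.

Suppose the instance is coupled. Since $\Gamma$ is onto, for each mode $s$ there are weights $w_a(s)$ on $\mathcal A^*$ with sum zero such that
$$\sum_aw_a(s)\mu_i^c(a)=-s_i\qquad(i\in J).$$
For small $\eta>0$, every $p+\eta w(s)$ is a distribution with full support. Under it, balance $i$ has mean increment $\eta s_i$ if $i\in J$, and more than $\eta$ otherwise. Let $\varphi(s)$ have integer multiplicities that sum to $N$ and lie within $1$ of $N(p+\eta w(s))$. Then $s_iD_i(s)\ge\eta N-|\mathcal A^*|$. For large $N$ this exceeds $1$, and every multiplicity is at least $M^2$. The slots can then be ordered so that the header comes first.

Suppose the instance is separable. For $i\in J$, choose $a^{i,+},a^{i,-}\in\mathcal A^*$ that differ only for agent $i$. Since $\Gamma$ is one-to-one, they can be labeled so that
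$$g_i=\mu_i^c(a^{i,-})-\mu_i^c(a^{i,+})>0.$$
Take a list of length $N$ with multiplicities within $1$ of $Np$, and put $m=\lfloor N\min_ap_a/(2M)\rfloor$. For large $N$ we can assign to each $i\in J$, disjointly, $m$ slots holding $a^{i,+}$ and $m$ slots holding $a^{i,-}$. Form $\varphi(s)$ by putting $a^{i,s_i}$ in all $2m$ slots assigned to $i$. This changes only the profiles of agent $i$, so (V2) holds. For $i\in J$ we get $D_i(s)=s_img_i+O(1)$. For $i\notin J$ we get $D_i(s)=N(C_i-\mu_i^c(x^*))+O(1)$. Hence (V1) holds for large $N$. ■

*Lemma 5:* Let $\xi(n)$ be an adapted process with $\xi(0)=0$ and increments $\delta_n\in[-N,N]$. Let $0\le u_1\le u_2\le\cdots$ be deterministic. Suppose that $\delta_n$ has conditional mean at most $-1$ whenever $\xi(n-1)>u_n$. Then, with $y=N^2\ln H$,
$$\mathbb P\{\xi(n)>u_n+N+y\text{ for some }1\le n\le H\}\le1/H.$$

*Proof:* Suppose $\xi(n)>u_n+N+y$. Let $m\le n$ be the last index with $\xi(m-1)\le u_m$, which exists because $\xi(0)=0$. Then $\xi(m)\le u_n+N$, so
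$$S_{m,n}:=\sum_{l=m+1}^n\delta_l\,\mathbf 1\{\xi(l-1)>u_l\}>y.$$
Put $\theta=2/N^2$, so that $-\theta+\theta^2N^2/2=0$. By Hoeffding's lemma, for fixed $m$ the process $\exp(\theta S_{m,n})$ is a supermartingale in $n$. By the maximal inequality, it ever exceeds $e^{\theta y}=H^2$ with probability at most $H^{-2}$. Sum over $m\le H$. ■

*Proof of Theorem 3:* The guard keeps every session balance nonnegative, whatever the other agents do. The total balance is a sum of session balances, so the algorithm is feasible.

For the bounds, fix a session of length $H$. In Stages 1–4 we study the *ideal run*, in which the guard is disabled and the session is not cut off. The real run agrees with it until a guard first applies or the session ends. In the separable case we call every frame clean and put $B_n=0$.

**Stage 1 - learning.** By Lemma 4, there is $q^*$ such that some plan of length at most $q^*$ is valid at all points within distance $2^{2-q^*}$ of $\mu$. Let $E_1$ be the event that, in each executed stage $q\le q^*$, all empirical means are within $2^{-q}$ of the true ones. Hoeffding's inequality gives $\mathbb P(E_1^c)\le4dq^*H^{-2}$.

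On $E_1$, each of these boxes contains $\mu$ and lies within distance $2^{2-q}$ of it. Learning therefore ends by stage $q^*$, with a plan valid for $\mu$. Learning and building the reserve take $O(\log H)$ rounds.

In Stages 2–4 we condition on a learning history in $E_1$. Only finitely many plans have $N\le q^*$, so all constants are uniform over these histories.

**Stage 2 - agreement.** In the separable case, (V2) ensures that the agents' private choices combine into the frame $\varphi(s)$.

In the coupled case, suppose that the active agents agree on the public variables at the start of a frame. If nobody is alarmed, there is no collision, and all of them call the frame clean. Suppose instead that $i$ is alarmed. An active agent $j$ that is not alarmed follows the schedule, so it transmits in some slot of segment $(i,j)$ and senses a collision there. Hence all active agents call the frame void. By induction they agree throughout. Whether a frame is clean is determined by the joint history before it starts.

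We claim that at the start of the $n$th clean frame,
$$|\xi_i-z_i|<B_n\qquad(i\in J).\tag{3}$$
This holds for $n=1$. A clean frame changes $\xi_i-z_i$ by at most $N$, and $B_n$ is nondecreasing. The next test therefore finds $|\xi_i-z_i|<B_{n+1}+N$. If agent $i$ is alarmed, the correction leaves $|\xi_i-z_i|<N\le B_{n+1}$. This proves (3), and shows that a void frame is always followed by a clean one.

**Stage 3 - confinement.** For every agent $i$, let $\xi_i(n)$ be the total change of its balance over the first $n$ clean frames. By (3), or directly in the separable case, the mode of clean frame $n$ has two properties:

- $s_i=+1$ whenever $\xi_i(n-1)<0$;
- $s_i=-1$ whenever $i\in J$ and $\xi_i(n-1)>2B_n$.

Use the filtration of joint histories at the starts of clean frames. By (V1), Lemma 5 applies to each $-\xi_i$ with $u_n=0$. For $i\in J$ it also applies to $\xi_i$ with $u_n=2B_n$. So there is an event $E_2$ of conditional probability at least $1-2M/H$ on which, for all $n\le H$,
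$$\xi_i(n)\ge-N-y\quad\text{for all }i,\qquad \xi_i(n)\le2B_n+N+y\quad\text{for }i\in J.\tag{4}$$

Paid rounds do not decrease a balance. Neither does a void frame taken together with its $GN$ idle rounds. On $E_2$, every frame of the session therefore starts with each balance at least
$$(y+2N+1)-(N+y)=N+1.$$
The balances stay at least $1$ during the frame. In a paid round, a balance is at least $(G-1)C_i\ge1-C_i$ just before the transmission. So no guard applies on $E_1\cap E_2$, and the real and ideal runs coincide there for the whole session.

**Stage 4 - counting alarms.** Consider the coupled case. Fix $i\in J$ and a block $2^h\le n<2^{h+1}$, on which $B$ is constant. Let $\varepsilon_h$ be the largest error among the estimates that agent $i$ sends for this block. The penalties behind each estimate are drawn from one profile in predictable rounds, so they are i.i.d. Hence $\mathbb E\varepsilon_h=O(2^{-h/2})$.

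Put $e=\xi_i-z_i$, and follow $e^2$ through the block.

- At the start of the block, $e^2\le(B+N)^2\le4B^2$.
- A clean frame starts with $|e|<B$. It changes $e$ by at most $N$, with conditional mean at most $N\varepsilon_h$ in absolute value. The conditional mean increase of $e^2$ is thus at most $2BN\varepsilon_h+N^2$.
- An alarm of agent $i$ decreases $e^2$ by $2B|e|-B^2\ge B^2$.

Since $e^2$ stays nonnegative, the expected number of alarms of agent $i$ in the block is at most
$$4+2^h\,\frac{2BN\,\mathbb E\varepsilon_h+N^2}{B^2}=O\big(1+2^{h(1/2-\beta)}+2^{h(1-2\beta)}\big)=O\big(2^{h(1-2\beta)}\big).$$

A void frame and the exchange after it take $O(1)$ rounds. Sending the estimates for block $h$ takes $O(h+1)$ rounds. Let $W_t$ be the number of the first $t$ rounds of the ideal run that lie outside clean frames. Only blocks with $2^h\le t$ can begin by round $t$, so
$$\mathbb E[W_t\mathbf 1_{E_1}]=O(\log H+t^{1-2\beta}).\tag{5}$$
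In the separable case, $W_t=O(\log H)$ on $E_1$.

**Stage 5 - regret.** Apply (2) to the first $t\le H$ rounds of the real session. The event $(E_1\cap E_2)^c$ has probability $O(1/H)$. It therefore contributes $O(1)$ to the regret and to the expected number of collisions.

On $E_1\cap E_2$, clean frames have $\Delta=0$ and contain no collisions. Each other round adds $O(1)$ to $\sum_\tau\Delta(a_\tau)$ and at most $1$ to a balance. An unfinished clean frame adds at most $N$ to a balance. By (4),
$$X_i(t)\le2B_t+2N+y+W_t\qquad(i\in J).$$
In the separable case the session regret is thus $O(\log H)$. In the coupled case, (5) and $1-2\beta\le\beta$ give regret $O(\log H+t^\beta)$ and $O(\log H+t^{1-2\beta})$ expected collisions.

Finally, sum over sessions. If round $T$ lies in a session other than the first, that session has $H\le T^2$. The completed sessions have lengths at most $T$. The logarithms of these lengths, and any fixed positive power of them, grow at least geometrically. This proves parts 1 and 2.

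If penalties are public, all agents know every $\xi_i$. They can then use the separable steering rule with any valid plan. Condition (V2) was needed only for agreement, so the separable analysis proves part 3. ■

*Remark:* The order $\log T$ cannot be improved over the class of separable instances. One agent with a vacuous constraint faces an ordinary bandit, to which the Lai–Robbins bound [14] applies.

## IV. LOWER BOUNDS

We now allow the agents to know the distributions and the horizon, and to violate their constraints. With $x^\pm=\max(\pm x,0)$, we measure performance by
$$\rho_T=1+\max_{t\le T}\Big(R_t^++\sum_j\mathbb E\big[X_j(t)^-\big]\Big).$$
For a feasible policy, (2) shows that $\rho_T=1+\max_{t\le T}R_t$.

*Theorem 6:* Fix a coupled instance in which the penalty of every transmission profile has positive variance. There is $\kappa>0$ such that, for every $T$ and every decentralized policy,
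$$\rho_T\ge\kappa T^{1/3}\qquad\text{and}\qquad\rho_T^2\,(1+Q_T)\ge\kappa T.$$
The first bound also holds if every agent observes all past joint profiles. These conclusions remain true for Gaussian rewards and penalties, provided the mean rewards are positive and the mean penalties nonnegative.

The idea is that, until something visible happens, the other agents follow a course that does not depend on the new penalties of agent $i$. If $i$ has no unilateral move, it has at most one lossless reply to that course. Its balance then moves like an uncontrolled random walk.

Fix $i\in J$ with no unilateral move. In the original model, call a round a *break* if it contains a collision. In the model with public actions, call round $\tau$ a break if $a_\tau\notin\mathcal A^*$. In both models, every break is a round with $a_\tau\notin\mathcal A^*$. The proof of Lemma 2 applies unchanged in the Gaussian case.

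*Lemma 7:* Under the assumptions of Theorem 6, there are $\gamma,K,n_0>0$, depending only on the instance, with the following property. Take any policy and any window of rounds $t+1,\dots,t+n$ with $n\ge n_0$. If $U$ counts the rounds of the window with $a_\tau\notin\mathcal A^*$, then
$$\mathbb P\{\text{the window contains a break}\}+\frac{\mathbb E|X_i(t+n)-X_i(t)|+K\,\mathbb EU}{\gamma\sqrt n}\ge\frac34.\tag{6}$$

*Proof:*

**Stage 1 - a fictitious continuation.** Let $\mathcal G$ be generated by all random seeds, all draws up to round $t$, and all draws of the agents other than $i$. The draws of agent $i$ after round $t$ are independent of $\mathcal G$.

Continue the true history after round $t$ fictitiously, as follows. In round $\tau$, the agents other than $i$ apply their policies to their fictitious histories and choose profiles $b_\tau$. Since $i$ has no unilateral move, at most one $k\in A_i\cup\{0\}$ satisfies $(k,b_\tau)\in\mathcal A^*$. Let $k_\tau$ be this $k$, or $0$ if there is none. Each other transmitting agent is then shown the draws of its profile and told that it did not collide. If actions are public, the other agents are also shown $(k_\tau,b_\tau)$.

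The whole sequence $(k_\tau,b_\tau)$ is $\mathcal G$-measurable. Define
$$Y=\sum_{\tau=t+1}^{t+n}\big(C_i-c_{i,k_\tau}(\tau)\big).$$

**Stage 2 - the fictitious balance moves.** Given $\mathcal G$, the terms of $Y$ are independent. Let $\nu$ be the number of rounds with $k_\tau\ne0$, and put $\bar c=\max_k\mu^c_{ik}$. This is positive because $i\in J$.

If $\nu\ge C_in/(2\bar c)$, the conditional variance of $Y$ is at least a constant times $n$. The third absolute central moments sum to $O(n)$. The Berry–Esseen theorem gives
$$\mathbb P\{|Y|\le\gamma\sqrt n\mid\mathcal G\}=O(\gamma+n^{-1/2}).$$
If $\nu<C_in/(2\bar c)$, then $Y$ has conditional mean at least $C_in/2$ and conditional variance $O(n)$. For $\gamma\le1$ and large $n$, Chebyshev's inequality bounds the same probability by $O(1/n)$.

Taking $\gamma$ small and $n_0$ large, we obtain $\mathbb P\{|Y|>\gamma\sqrt n\}\ge3/4$.

**Stage 3 - comparison with the true run.** Suppose the true window contains no break. By induction on $\tau$, the other agents receive exactly their fictitious observations and play $b_\tau$. In the original model this holds because they sense no collision. With public actions it holds because $a_\tau\in\mathcal A^*$ also forces $a_{i\tau}=k_\tau$.

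In either model, $a_{i\tau}=k_\tau$ in every round of the window with $a_\tau\in\mathcal A^*$. So, when there is no break,
$$|Y|\le|X_i(t+n)-X_i(t)|+\sum_{\tau=t+1}^{t+n}\mathbf 1\{a_\tau\notin\mathcal A^*\}\sum_{k\in A_i}|c_{ik}(\tau)|.$$
Since $a_\tau$ is independent of the draws of round $\tau$, the double sum has expectation $K\,\mathbb EU$, where $K=\sum_k\mathbb E|c_{ik}(1)|$. Markov's inequality and Stage 2 now give (6). ■

*Proof of Theorem 6:* Let $U_t$ count the rounds up to $t$ with $a_\tau\notin\mathcal A^*$, and let $\Delta_{\min}>0$ be the least positive value of $\Delta$. By (2), for $t\le T$,
$$\Delta_{\min}\mathbb EU_t+\lambda_i\mathbb E[X_i(t)^+]\le R_t+\sum_j\lambda_j\mathbb E[X_j(t)^-].$$
Hence there is a constant $K_1$, independent of the policy, with
$$\mathbb EU_T\le K_1\rho_T,\qquad\max_{t\le T}\mathbb E|X_i(t)|\le K_1\rho_T.\tag{7}$$

Let $n$ be the least integer with $n\ge n_0$ and $\gamma\sqrt n\ge4(2+K)K_1\rho_T$. Since $\rho_T\ge1$, we have $n\le K_2\rho_T^2$ for a constant $K_2$.

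Sum (6) over $m=\lfloor T/n\rfloor$ disjoint windows. If $m\ge1$, then by (7) the fractions sum to at most
$$\frac{(2m+K)K_1\rho_T}{\gamma\sqrt n}\le\frac m4.$$
So the expected number of breaks up to $T$ is at least $m/2$, which is also true when $m=0$. Therefore
$$\mathbb E[\text{number of breaks up to }T]\ge\frac{T}{2K_2\rho_T^2}-\frac12.$$
In the original model the left side is $Q_T$, which gives the second bound. In both models it is at most $\mathbb EU_T\le K_1\rho_T$. This yields $T\le K_2(2K_1+1)\rho_T^3$, which is the first bound. ■

Theorems 3 and 6 together give the following characterization.

*Corollary 8:* Consider a regular instance with rewards and penalties in $[0,1]$ and penalties of positive variance, and restrict attention to feasible decentralized policies.

1. If the instance is separable, $\max_{t\le T}R_t=O(\log T)$ is achievable.
2. If it is coupled, the optimal order of $\max_{t\le T}R_t$ is $T^{1/3}$.
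3. If it is coupled and $1/3\le\beta<1/2$, the optimal order of $Q_T$ subject to $\max_{t\le T}R_t=O(T^\beta)$ is $T^{1-2\beta}$. A policy that never collides has $\max_{t\le T}R_t=\Omega(\sqrt T)$.

*Remark:* In [3], the average penalty may exceed its limit by $f(t)$ or more with probability at most $g(t)$. For penalties in $[0,1]$, such a guarantee implies $\mathbb E[X_j(t)^-]\le t(f(t)+g(t))$. The lower bound on regret therefore persists whenever $f(t)+g(t)=o(t^{-2/3})$. This includes the single-agent rates $f=O(1/t)$ and $g=O(t^{-3/2})$ stated there.

Theorem 6 concerns the largest regret up to $T$. For a feasible policy that does not depend on the horizon, it gives $\limsup_tR_t/t^{1/3}>0$. It does not bound $R_T$ at one known horizon, since agents could save a large balance and spend it just before $T$. If they cannot store that much, the obstruction appears at a single horizon too.

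*Corollary 9:* Take an instance as in Theorem 6, with rewards and penalties in $[0,1]$. Suppose each agent $j$ has an initially empty battery of capacity $S\ge1$, whose level
$$V_j(t)=\min\{S,\ V_j(t-1)+C_j-c_{j,a_{jt}}(t)\}$$
must remain nonnegative. Then every decentralized policy satisfies $1+R_T\ge\kappa'T/S^2$, where $\kappa'>0$ does not depend on $S$ or $T$.

*Proof:* Write $X_j(t)=V_j(t)+O_j(t)$, where $O_j$ is the cumulative overflow, which is nonnegative and nondecreasing. By (2),
$$R_T\ge\Delta_{\min}\mathbb EU_T+\lambda_i\mathbb EO_i(T).$$
Let $n$ be the least integer with $n\ge n_0$ and $\gamma\sqrt n\ge4S$, so that $n=O(S^2)$. Over a window, $X_i$ changes in absolute value by at most $S$ plus the overflow in that window. The probability of a break is at most $\mathbb EU$. Hence (6) gives
$$(1+K)\,\mathbb EU+\mathbb E[O_i(t+n)-O_i(t)]\ge\tfrac12.$$
Summing over $\lfloor T/n\rfloor$ disjoint windows proves the claim. ■

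## V. CONCLUSIONS AND FUTURE WORK

Private pathwise constraints can make decentralization polynomially expensive, even when there is nothing left to learn. For regular instances with bounded distributions and noisy penalties, one condition settles the matter. If each agent with a binding constraint has a unilateral move, logarithmic regret is achievable at all times. Otherwise the optimal order of the largest regret up to $T$ is $T^{1/3}$, and attaining it requires order $T^{1/3}$ collisions.

Several questions remain open. Our algorithm relies on collision sensing, and we have not determined whether the same order is achievable without it. Its constants are not optimized and may be large in the number of agents, so an efficient version and the exact coefficient of $T^{1/3}$ would be of interest. The results also leave aside non-regular instances and selfish agents, who could raise false alarms to gain channel time.
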